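\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,titlesec}

\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\large\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}

\def\E{{\rm E}}
\def\hatt{\widehat}
\def\eps{\varepsilon}
\def\osc{{\rm osc}}
\def\done{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Narrowing the Kolmogorov--Smirnov Band\\[0.2em]
With Models That Need Not Be True}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}
\small {\sc Abstract.}
We show that a model or a density estimator can be used to narrow the
Kolmogorov--Smirnov band while coverage is kept, for all large $n$, at every
continuous distribution. The standardised half-width never exceeds the
Kolmogorov quantile by more than $O((\log n/n)^{1/3})$. Up to a term of that
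size, its mean is below the quantile by a multiple of $(1+k)^{-1/2}$. Here $k$ is
the total variation index of resolvability of the true distribution in the
model or, for a randomised band, the cumulative Kullback--Leibler risk of the
estimator. For $k\le n^{2/3}$ the order $k^{-1/2}$ cannot be improved in general.
\end{quote}

\section{Introduction}

A confidence band for a cumulative distribution function (cdf) can be given
without any model. Let $X_1,\ldots,X_n$ be independent with continuous cdf $F$,
and let $F_n$ be their empirical cdf. The Kolmogorov--Smirnov band is
\begin{equation}\label{ks}
F_n(x)\pm c_\alpha/\sqrt n,
\end{equation}
where $c_\alpha$ is the $1-\alpha$ quantile of the Kolmogorov distribution.

Hjort and Walker (2001) found that this band is at odds with density estimation.
The integral of a second order kernel estimator, with bandwidth of the usual
size $n^{-1/5}$, escapes from (\ref{ks}) with probability tending to one. They
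attributed the conflict partly to a difference in assumptions, and ended by
suggesting that someone who believes in smoothness should be able to do better
than (\ref{ks}). It appears, then, that one must choose between a band that is
always valid and a band that exploits a model.

We show that, for large samples, this choice is unnecessary. Given any
countable list of candidate distributions, we construct a band that has level
$1-\alpha$ at every continuous $F$ and is at worst negligibly wider than
(\ref{ks}). It becomes narrower when the list describes $F$ economically, by an
amount governed by the same index that governs density estimation. No structure
is required of the list. In relative terms the gain is of order
$n^{-1/(4s+2)}$ for H\"older densities on $[0,1]$ of smoothness $s>1/4$, and
$n^{-1/6}$ for bounded monotone densities on $[0,1]$, and these orders are
optimal. At each member of a fixed list the gain is a constant fraction of the
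width.

Earlier work gives little reason to expect this. The empirical cdf is
asymptotically minimax (Dvoretzky, Kiefer and Wolfowitz, 1956), and stays so
under many qualitative restrictions (Kiefer and Wolfowitz, 1976; Millar, 1979).
Second order gains from smoothing are known for quadratic loss (Reiss, 1981;
Golubev and Levit, 1996), but ordinary kernel estimators admit no error bound
valid for all continuous $F$ (Zieli\'nski, 2007). Bickel and Ritov (2003) and
Gin\'e and Nickl (2009) construct rate-optimal density estimators whose
integrals match the first order behaviour of $F_n$, which leaves the band as it
was. Shape constraints can tighten a band if they are assumed to hold
(D\"umbgen, Kolesnyk and Wilke, 2017), and accuracy can be moved between the
centre and the tails (D\"umbgen and Wellner, 2023). For the density itself,
honest bands cannot adapt to unknown smoothness (Low, 1997; Genovese and
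Wasserman, 2008; Hoffmann and Nickl, 2011).

Our construction borrows several ideas. The maximum of a Brownian path over $K$
grid points falls short of the true maximum by an amount of order $K^{-1/2}$
(Siegmund, 1979; Asmussen, Glynn and Pitman, 1995). Recentring can improve a
confidence set in high dimensions (Hwang and Casella, 1982), and the error of a
proposed centre can sometimes be estimated without assumptions (Robins and van
der Vaart, 2006). Our choice of resolution is in the spirit of Lepski (1990).
The step that joins these ideas is to choose and check the candidate using only
the positions of observations \emph{within} cells. These are independent of the
cell counts, which determine where the band is in danger of failing.

Write $\|\cdot\|$ for the supremum norm and $d(F,G)=\sup_A|F(A)-G(A)|$ for the
total variation distance. A \emph{weighted list} is a finite or infinite
sequence of cdfs $G_1,G_2,\ldots$ with weights $w_m$ satisfying
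$\sum_m e^{-w_m}\le1$. Following Barron and Cover (1991), but with total
variation as the distance, define the index of resolvability
\[
k_n(F)=\inf_m\{\,n\,d(F,G_m)^2+w_m\}.
\]
Section 2 contains the main theorem and its proof. Section 3 gives consequences
and the lower bound.

\section{The result}

Fix $\alpha\in(0,1)$. The parameter $\eps$ below is proportional to the
fraction of the data that is set aside to form cells. The usual choice is the
smallest one, $\eps_n=(\log n/n)^{1/3}$.

\medskip\noindent
{\it Theorem 1.} There are positive constants $\eps_0,\kappa,C$, depending only
on $\alpha$, with the following property. Let $n\ge3$ and
$\eps_n\le\eps\le\eps_0$. Let a weighted list be given; it may depend on the
first $\lfloor\eps n\rfloor$ observations and on auxiliary randomisation. Then
there is a band $\hatt F(x)\pm\hatt c/\sqrt n$ such that, for every continuous
$F$,
\begin{itemize}
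\item[(i)] $P_F\{\sqrt n\,\|\hatt F-F\|\le\hatt c\,\}\ge1-\alpha$;
\item[(ii)] $\hatt c\le c_\alpha+C\eps$ for all samples;
\item[(iii)] $\E_F\,\hatt c\le c_\alpha+C\eps-\kappa\,\E_F\{1+k_n(F)\}^{-1/2}$.
\end{itemize}

Unless stated otherwise, $C$ denotes a constant that depends only on $\alpha$
and may change from line to line.

\subsection{Two lemmas on the Brownian bridge.}

Let $B$ be a Brownian bridge, $M=\|B\|$, and $\tau$ the first point where
$|B|=M$. The cdf $\Psi$ of $M$ has a bounded density, which is continuous and
positive on $(0,\infty)$, and $\Psi(c_\alpha)=1-\alpha$. For an interval
$U=[t,t']$, let $\osc(U)$ be the oscillation of $B$ on $U$, and let $B^U$ be the
difference between $B$ and its linear interpolant on $U$.

\medskip\noindent
{\it Lemma 1.} Let $c\ge c_\alpha/2$.

(a) For $t\in[0,1]$ and $\delta\ge0$,
\[
P\{M\le c,\ |B(t)|>c-\delta\}\le C\delta^3.
\]

(b) Let $A$ be an event such that $(B^U,1_A)$ is independent of the values of
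$B$ outside the interior of $U$. For $r\ge1$,
\[
P\{A,\ \tau\in U,\ c<M\le c+r\,\osc(U)\}\le Cr^3|U|^{3/2}P(A)^{3/4}.
\]

\noindent
Proof. Let $\phi_t$ be the $N(0,t)$ density. By reflection, the density at $x$
of a Brownian motion at time $t$, over paths that have stayed below $c'$, is
\begin{equation}\label{refl}
\phi_t(x)-\phi_t(2c'-x)\le (c'-x)/x^2,\qquad 0<x\le c'.
\end{equation}
The inequality holds because $|\phi_t'(x)|\le1/(2x^2)$ for all $t$.
Conditioning the motion to vanish at time 1 contributes a factor $\sqrt{2\pi}$.

Part (a) is trivial if $\delta>c/2$. Otherwise we may suppose $0<t<1$. Apply
(\ref{refl}) on $[0,t]$ and, in reversed time, on $[t,1]$. This bounds the
probability by $2\sqrt{2\pi}\int_0^\delta y^2(c/2)^{-4}\,{\rm d}y$.

For (b), put $V=\osc(B^U)+|B(t')-B(t)|$, so that $\osc(U)\le V$. The part of the
event where $V>c/2$ has probability at most $C\,\E(1_AV^3)$. On the remaining
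part suppose $B(\tau)>0$; the other sign is treated in the same way. Then
$B\le c+rV$ everywhere, and $B(t),B(t')\ge c-V\ge c/2$. In particular
$0<t<t'<1$.

Condition on $(B^U,1_A)$, and integrate over $x=B(t)$ and $z=B(t')-B(t)$. For
fixed $z$ the number $V$ is fixed, and $x$ ranges over an interval of length at
most $(r+1)V$. By (\ref{refl}) with $c'=c+rV$, each of $[0,t]$ and $[t',1]$
contributes a factor at most $CrV$, while $U$ contributes $\phi_{|U|}(z)$. Both
parts are therefore bounded by
\[
Cr^3\,\E\bigl[1_A\{\osc(B^U)+|U|^{1/2}|Z|\}^3\bigr],
\]
with $Z$ an independent standard normal. The variable $|U|^{-1/2}\osc(B^U)$ has
a fixed law with all moments finite, so H\"older's inequality gives (b). \done

Now take a grid $0=t_0<\cdots<t_K=1$ with spacings at most $2/K$. For a vector
$\delta$ with nonnegative entries put
\[
p_c(\delta)=P\{|B(t_i)|\le c-\delta_i\ \hbox{for }0\le i\le K\},
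\qquad |\delta|_3=\Bigl(\sum_i\delta_i^3\Bigr)^{1/3}.
\]
The next lemma says that checking the band only on the grid gains $K^{-1/2}$,
and that errors which are small on average do not use up this gain.

\medskip\noindent
{\it Lemma 2.} There are $\kappa_1>0$ and $K_0$, depending only on $\alpha$,
such that for $K\ge K_0$ and $c_\alpha\le c\le c_\alpha+2$,
\begin{align}
p_c(0)&\ge\Psi(c)+\kappa_1K^{-1/2},\label{gain}\\
p_c(0)-p_c(\delta)&\le C\{K^{-1/3}|\delta|_3+|\delta|_3^3\}.\label{loss}
\end{align}

\noindent
Proof. Lemma 1(a) gives $p_c(0)\ge\Psi(c+x)-C(K+1)x^3$. Taking $x$ to be a
small multiple of $K^{-1/2}$ proves (\ref{gain}).

The same lemma gives $p_c(\delta)\ge\Psi(c)-C|\delta|_3^3$. If $|B|\le c$ on the
grid but $M>c$, then $M\le c+\osc(U)$ for the grid interval $U$ containing
$\tau$. So Lemma 1(b) gives $p_c(0)\le\Psi(c)+CK^{-1/2}$, and hence
\begin{equation}\label{crude}
p_c(0)-p_c(\delta)\le C\{K^{-1/2}+|\delta|_3^3\}.
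\end{equation}
This proves (\ref{loss}) if $\lambda=K^{1/6}|\delta|_3\ge1$. If $0<\lambda<1$,
then (\ref{crude}) shows that
$p_c(\delta/\lambda)\ge p_c(0)-CK^{-1/2}\ge p_c(0)/2$ for $K\ge K_0$. Gaussian
measures are log-concave, so
$p_c(\delta)\ge p_c(0)^{1-\lambda}p_c(\delta/\lambda)^\lambda$. Therefore
\[
p_c(0)-p_c(\delta)\le\lambda\,p_c(0)\log\frac{p_c(0)}{p_c(\delta/\lambda)}
\le C\lambda K^{-1/2}=CK^{-1/3}|\delta|_3 .
\]
\done

\subsection{The band.}

The construction uses an absolute constant $a\ge1$ and positive constants
$\kappa_0,\Lambda,\eta,C_0$ depending on $\alpha$. They are fixed in that order
during the proof, and $\eps_0$ is fixed last.

\smallskip
{\it Cells.} Let $J$ be the largest integer with $2^J\le\eps^{-2}$, and put
$q=\lceil60\eps^3n\rceil$. The first $n_0=q2^J-1$ observations form the
preliminary sample; note that $\eps n\le n_0\le61\eps n$. The other $n_1=n-n_0$
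form the main sample, with empirical cdf $\bar F$. At level $j\in\{1,\ldots,J\}$
write $K=2^j$. The preliminary order statistics whose ranks are multiples of
$q2^{J-j}$ cut the line into $K$ cells $I=(\xi,\xi']$. These partitions are
nested.

\smallskip
{\it Scores.} At level $j$ put $N=\lfloor n/(8K)\rfloor$. Let $L_I$ be the
empirical cdf of the first $N$ observations of the main sample that fall in
$I$. For a cdf $G$, let $G^I$ be its conditional cdf given $I$, with $G^I=0$ if
$G(I)=0$. All these are regarded as functions on $I$. Define
\[
T_j(G)=\frac1K\sum_I\sqrt N\,\|L_I-G^I\|-\mu_N,
\]
where $\mu_N$ is the null mean of the standardised Kolmogorov--Smirnov
statistic for $N$ observations. With $v_{jm}=\{(w_m+j)/K\}^{1/2}$, put
\[
\hatt\beta_j=\min_m\{T_j(G_m)^++2av_{jm}\},\qquad
\hatt R_j=\max_{j\le\ell\le J}2^{(\ell-j)/3}\hatt\beta_\ell .
\]
The minimum is attained, since only finitely many weights lie below any given
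bound. Let $m(j)$ be the first minimiser.

\smallskip
{\it Centre and width.} Let $\hatt\jmath$ be the smallest $j$ with
$\hatt R_j\le\eta$. If there is no such $j$, or if some cell at some level holds
fewer than $N$ main observations, put $\hatt\jmath=\infty$ and
$\hatt F=\bar F$. Otherwise take $\hatt F=\hatt F_{\hatt\jmath}$, where on a
cell $I=(\xi,\xi']$ of level $j$,
\[
\hatt F_j(x)=\bar F(\xi)+\bar F(I)\,\hatt G_I(x).
\]
Here $\hatt G_I(x)$ is the point of the interval $L_I(x)\pm\Lambda/\sqrt N$
nearest to $G_{m(j)}^I(x)$; it lies in $[0,1]$. In all cases put
\[
\hatt c=c_\alpha+C_0\eps-\kappa_0\,2^{-\hatt\jmath/2}.
\]

\subsection{Proof of Theorem 1.}

Statement (ii) is immediate. By taking $\eps_0$ small we may suppose that $n$
and all the numbers $N$ are as large as we wish, that $n_1\ge n/2$, and that
$C_0\eps\le1$.

\smallskip
{\it Step 1: reductions.} The $F$-probabilities of the cells of level $J$ are
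Dirichlet $(q,\ldots,q)$, with $q\ge60\log n$. Write them as normalised gamma
variables. Chernoff's bound shows that, outside an event of probability $1/n$,
\begin{equation}\label{cells}
1/(2K)\le F(I)\le2/K\quad\hbox{for every cell of every level.}
\end{equation}
From now on we condition on the preliminary sample and the list, and assume
(\ref{cells}).

The probability that some cell holds fewer than $N$ main observations is then at
most $2^{J+1}\exp(-n\eps^2/32)\le1/n$. Extend the main sample by fictitious
observations, used only to complete the $L_I$. This alters the band only on
that event. Both exceptional probabilities will be absorbed in terms $C\eps$.

After the extension the following holds exactly, at each level. \emph{Each
$L_I$ is the empirical cdf of $N$ independent draws from $F^I$, and the $L_I$
are independent of one another and of the cell counts of the main sample.}

We use two classical results about the uniform empirical process based on $N$
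observations. Its supremum norm exceeds $x$ with probability at most
$2e^{-2x^2}$ (Massart, 1990). It can be coupled with $B$ so that their distance
exceeds $N^{-1/2}(c_1\log N+x)$ with probability at most $c_2e^{-c_3x}$, for
absolute positive constants $c_1,c_2,c_3$ (Koml\'os, Major and Tusn\'ady, 1975).

\smallskip
{\it Step 2: what the scores measure.} Put
\[
D_I=\sqrt N\,\|L_I-F^I\|,\qquad \Delta_I(G)=\sqrt N\,\|F^I-G^I\|.
\]
Let $\bar\Delta_j(G)$ be the average of $\Delta_I(G)$ over the cells of level
$j$, and let $b_j(G)=\E\,T_j(G)$. The function $\omega(x)=\E(x-M)^+$ is convex
and strictly increasing on $[0,\infty)$, with $\omega(0)=0$. We claim that
\begin{equation}\label{score}
\omega(\bar\Delta_j(G))-\eta\le b_j(G)\le\bar\Delta_j(G)\le3(n/K)^{1/2}d(F,G).
\end{equation}
The middle inequality is the triangle inequality. The last follows from
(\ref{cells}) and the bound $\|F^I-G^I\|\le2|F-G|(I)/F(I)$, where $|F-G|$ is the
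variation measure.

For the first, let $g=\sqrt N(F^I-G^I)$. By the symmetry of $B$,
\[
\E\|B\circ F^I+g\|=\tfrac12\E\{\|B\circ F^I+g\|+\|B\circ F^I-g\|\}
\ge\E\max(M,\|g\|)=\E M+\omega(\|g\|).
\]
By the coupling, replacing the empirical process by $B$ changes each of
$\E\sqrt N\|L_I-G^I\|$ and $\mu_N$ by at most $\eta/2$ when $N$ is large.
Averaging over $I$ and applying Jensen's inequality proves the claim.

Next, $\sqrt N\|L_I-G^I\|$ differs from the constant $\Delta_I(G)$ by at most
$D_I$. After centring it is therefore sub-Gaussian, with an absolute constant.
So we can fix $a$ such that the event
\[
\Omega_j=\{|T_j(G_m)-b_j(G_m)|\le av_{jm}\ \hbox{for all }m\}
\]
fails with probability at most $\sum_m2e^{-w_m-j}\le2e^{-j}$. Define the
nonrandom numbers
\[
\beta_j=\min_m\{b_j(G_m)^++av_{jm}\},\qquad
R_j=\max_{j\le\ell\le J}2^{(\ell-j)/3}\beta_\ell .
\]
On $\Omega_j$ we have
\begin{equation}\label{comp}
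\beta_j\le\hatt\beta_j\le3\beta_j,\qquad b_j(G_{m(j)})\le3\beta_j .
\end{equation}

\smallskip
{\it Step 3: the chosen level is almost nonrandom.} Let $j^*$ be the smallest
$j$ with $R_j\le\eta$, or $J+1$ if there is none. Since $\beta_j\ge2^{-j/2}$,
\begin{equation}\label{jstar}
2^{-j^*/2}\le\eta\quad\hbox{whenever }j^*\le J.
\end{equation}
We take $\eta$ so small that $j^*\ge2$ and $\eta^{-2}\ge K_0$. The intersection
$\Omega^*$ of the $\Omega_\ell$ with $\ell\ge j^*-1$ fails with probability at
most $9\cdot2^{-j^*}$.

Both $R_j$ and $\hatt R_j$ fall by at least the factor $2^{-1/3}$ when $j$
increases by one. On $\Omega^*$ we have $\hatt R_{j^*-1}>\eta$, so
$\hatt\jmath\ge j^*$. If $j^*+5\le J$, then also
$\hatt R_{j^*+5}\le3\cdot2^{-5/3}\eta<\eta$ on $\Omega^*$, so
$\hatt\jmath\le j^*+5$.

\smallskip
{\it Step 4: the loss of coverage at one level.} Fix $j$ with
$j^*\le j\le J$, so that $\beta_j\le\eta$. Put
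$\Delta'_I=\sqrt N\|\hatt G_I-F^I\|$. If $D_I\le\Lambda$, then $F^I$ lies in the
interval on which we projected, and so
$\Delta_I'\le\min\{\Delta_I(G_{m(j)}),2\Lambda\}$. If $D_I>\Lambda$, then
$\Delta'_I\le2D_I$. By (\ref{score}) and (\ref{comp}),
$\bar\Delta_j(G_{m(j)})\le\omega^{-1}(4\eta)$ on $\Omega_j$. Hence
\begin{equation}\label{cube}
\E\Bigl\{1_{\Omega_j}\frac1K\sum_I(\Delta'_I)^3\Bigr\}
\le4\Lambda^2\omega^{-1}(4\eta)+8\,\E\bigl(D_I^31_{\{D_I>\Lambda\}}\bigr)
\le\kappa_0^3 .
\end{equation}
The last inequality holds once $\Lambda$ is large and then $\eta$ is small,
whatever value $\kappa_0\in(0,1]$ has been given.

Let $Y=\sqrt{n_1}(\bar F-F)$. For $x$ in $I=(\xi,\xi']$,
\[
\sqrt{n_1}\{\hatt F_j(x)-F(x)\}
=\{1-\hatt G_I(x)\}Y(\xi)+\hatt G_I(x)Y(\xi')
+\sqrt{n_1}\,F(I)\{\hatt G_I(x)-F^I(x)\}.
\]
The last term is at most $8K^{-1/2}\Delta_I'$ in absolute value, by
(\ref{cells}) and $N\ge n/(16K)$. Let $\xi_0=-\infty,\ldots,\xi_K=\infty$ be the
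endpoints of the cells, and put
\[
c'=(n_1/n)^{1/2}(c_\alpha+C_0\eps),\qquad
\delta_i=K^{-1/2}\Bigl(\kappa_0+8\sum_{I\ {\rm adjacent\ to}\ \xi_i}\Delta'_I\Bigr).
\]
If $\hatt\jmath=j$, the band therefore covers $F$ on the event
\[
S'_j=\{|Y(\xi_i)|\le c'-\delta_i\ \hbox{for all }i\}.
\]
We compare this with the larger event
$S_j=\{|Y(\xi_i)|\le c'\ \hbox{for all }i\}$. For $C_0$ large,
$c_\alpha+C_0\eps/2\le c'\le c_\alpha+1$.

The vector $\delta$ and the event $\Omega_j$ are functions of the $L_I$ of
level $j$, while the $Y(\xi_i)$ are functions of the cell counts. By Step 1
they are independent. Moreover $Y$ can be coupled with $B\circ F$ to within
$\eps$, outside an event of probability $1/n$. Use the grid $t_i=F(\xi_i)$ and
add $2\eps$ to each entry of $\delta$. Then (\ref{loss}) and $K\le\eps^{-2}$
give
\begin{align*}
P(S_j\setminus S_j'\mid\hbox{the }L_I)
&\le p_{c'+\eps}(0)-p_{c'+\eps}(\delta+2\eps)+2/n\\
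&\le C\{K^{-1/3}|\delta|_3+|\delta|_3^3+\eps\}.
\end{align*}
By (\ref{cube}), $\E(1_{\Omega_j}|\delta|_3^3)\le C\kappa_0^3K^{-1/2}$. With
H\"older's inequality we obtain
\begin{equation}\label{level}
P\{\Omega_j\cap(S_j\setminus S'_j)\}\le C\kappa_0\,2^{-j/2}+C\eps ,
\end{equation}
where $C$ does not depend on $\kappa_0,\Lambda,\eta$ or $C_0$.

\smallskip
{\it Step 5: coverage.} Suppose first that $j^*+5\le J$. The partitions are
nested, so $S_{j^*+5}\subset S_j$ for $j\le j^*+5$. By (\ref{gain}) and the
coupling,
\[
P(S_{j^*+5})\ge\Psi(c'-\eps)+\kappa_12^{-(j^*+5)/2}-1/n .
\]
Remove from $S_{j^*+5}$ the complement of $\Omega^*$ and the six events in
(\ref{level}) with $j^*\le j\le j^*+5$. On what is left the band covers $F$, by
Step 3. Using (\ref{jstar}), the coverage probability is thus at least
\[
\Psi(c'-\eps)+2^{-j^*/2}\{2^{-5/2}\kappa_1-C\kappa_0-9\eta\}-C\eps .
\]
Choose $\kappa_0\le\min(1,c_\alpha)$ with $C\kappa_0\le2^{-7/2}\kappa_1$. Then
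choose $\Lambda$ and $\eta$ to satisfy (\ref{cube}) and
$9\eta\le2^{-7/2}\kappa_1$. The term in braces is now nonnegative.

If instead $j^*+5>J$, then $2^{-j^*/2}\le C\eps$. Start from the event
$\{\|Y\|\le c'\}$, which has probability at least $\Psi(c'-\eps)-1/n$. It is
contained in every $S_j$, and it implies coverage when $\hatt\jmath=\infty$.
Removing the complement of $\Omega^*$ and the at most five events in
(\ref{level}) costs $C\eps$.

In both cases the coverage probability is at least
$\Psi(c_\alpha+C_0\eps/2-\eps)-C\eps$, with $C$ not depending on $C_0$. The
density of $\Psi$ is bounded below on $[c_\alpha,c_\alpha+1]$, so a large enough
$C_0$ gives (i).

\smallskip
{\it Step 6: width.} Write $k=k_n(F)$. By (\ref{score}),
$\beta_\ell\le C\{(k+\ell)/2^\ell\}^{1/2}$, and hence
\[
R_j\le C\{(k+j)/2^j\}^{1/2}.
\]
Let $j'\ge4$ be the first integer for which the right side is at most $\eta/3$.
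Then $2^{j'}\le C(1+k)$. If $j'\le J$, then (\ref{comp}) shows that
$\hatt\jmath\le j'$ on $\bigcap_{\ell\ge j'}\Omega_\ell$. This event has
probability at least $3/4$, so $\E\,2^{-\hatt\jmath/2}\ge(1+k)^{-1/2}/C$. If
$j'>J$, then $(1+k)^{-1/2}\le C\eps$. In either case (iii) follows on averaging
over the preliminary sample and the list. \done

\section{Some Consequences and Further Results}

\subsection{Any density estimator can be used.}

Let $\hatt f_0,\ldots,\hatt f_{n-1}$ be arbitrary probability density
estimators, with $\hatt f_i$ based on $i$ observations. For $F$ with density
$f$, their cumulative Kullback--Leibler risk is
\[
\rho_n(F)=\sum_{i=0}^{n-1}\E_F\int f\log(f/\hatt f_i).
\]

\noindent
{\it Corollary 1.} For $n$ and $\eps$ as in Theorem 1 there is a randomised
band, built from these estimators, that satisfies (i) and (ii) for every
continuous $F$, and
\[
\E_F\,\hatt c\le c_\alpha+C\eps-\kappa'\{1+\rho_n(F)\}^{-1/2}
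\]
for every $F$ with a density. Here $\kappa'>0$ depends only on $\alpha$.

\medskip\noindent
Proof. We use the averaging device of Yang and Barron (1999), followed by
random coding. Let $Q$ be the law of a sequence of length $n$ whose $(i+1)$st
term is drawn from $\hatt f_i$, computed from the earlier terms. The
Kullback--Leibler divergence of $F^n$ from $Q$ is $\rho=\rho_n(F)$, which we may
suppose finite. For any such sequence let $G$ be the cdf of
$n^{-1}\sum_i\hatt f_i$.

Convexity and Pinsker's inequality give $\E_F\,n\,d(F,G)^2\le\rho/2$. So the
event $A=\{n\,d(F,G)^2\le\rho+1\}$ has $F^n(A)\ge1/2$. The data processing
inequality gives $\rho\ge F^n(A)\log\{1/Q(A)\}-\log2$, and therefore
$Q(A)\ge e^{-2\rho}/4$.

Now simulate independent sequences from $Q$. Let $G_m$ be computed from the
$m$th of them, and put $w_m=2\log(m+1)$. The first $m$ for which $A$ occurs has
mean $1/Q(A)$. By Jensen's inequality $\E\,k_n(F)\le5\rho+6$. Apply (iii) and
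Jensen's inequality once more. \done

Suppose, for example, that the Kullback--Leibler risk at $f$ is finite at each
sample size and is $O(n^{-4/5})$, the rate associated with bandwidths of size
$n^{-1/5}$. Then the corollary gives a relative gain of order $n^{-1/10}$. This
is so even if the integral of the estimator lies outside (\ref{ks}).

\subsection{The order of the gain is sharp.}

For a continuous cdf $G$, let ${\cal B}(G,k)$ be the set of distributions having
a density $f$ with respect to $G$ such that $|f-1|\le(k/n)^{1/2}$. The list
consisting of $G$ alone has $k_n(F)\le k$ on this set. So Theorem 1 gains a
multiple of $k^{-1/2}$ there, up to $C\eps$. A band that is valid only on this
set cannot gain a larger order.

\medskip\noindent
{\it Theorem 2.} Let $G$ be continuous, $1\le k\le n^{2/3}$ and
$0\le\eps\le1$. Suppose that a possibly randomised band
$\hatt F\pm\hatt c/\sqrt n$ has $0\le\hatt c\le c_\alpha+\eps$, and has coverage
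at least $1-\alpha$ at every $F\in{\cal B}(G,k)$. Then
\[
\sup_{F\in{\cal B}(G,k)}\E_F\,\hatt c\ge c_\alpha-C\eps-Ck^{-1/2}.
\]

\noindent
Proof. By the quantile transformation we may take $G$ uniform on $[0,1]$. We
may also suppose that $k$, and hence $n$, is large. In this proof let $K=2^J$ be
the power of two with $k/2<K\le k$, and let $I$ range over dyadic intervals,
those of level $\ell$ having length $2^{-\ell}$.

\smallskip
{\it The prior.} An interval $I$ of level $\ell<J$ passes the fraction
$\theta_I=\frac12+h_\ell V_I$ of its mass to its left half, where
\[
h_\ell=\tfrac1{50}(K/n)^{1/2}2^{-(J-\ell)/8}.
\]
The $V_I$ are independent with density $\nu(u)=\cos^2(\pi u/2)$ on $[-1,1]$.
Mass is spread uniformly inside the intervals of level $J$. Since
$\sum_\ell2h_\ell\le\frac12(K/n)^{1/2}$, the resulting $F$ belongs to
${\cal B}(G,k)$. Probabilities below refer to the joint law of $F$ and the data.

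Let $N_I$ be the number of observations in $I$, and $\hatt\theta_I$ the fraction
of them in its left half. By Bernstein's inequality, outside an event of
probability $2/n$, all $I$ of level at most $J$ satisfy
\begin{equation}\label{counts}
0.9\le\frac{N_I}{n|I|}\le1.1,\qquad
|N_I/n-F(I)|\le C(|I|\log n/n)^{1/2}.
\end{equation}
Let ${\cal A}$ be the event, determined by the data, that the first condition
holds for all these $I$. On ${\cal A}$ we have $1/3\le\hatt\theta_I\le2/3$.
Define
\[
\zeta_I=(\theta_I-\hatt\theta_I)
\Bigl\{\frac{N_I}{\hatt\theta_I(1-\hatt\theta_I)}\Bigr\}^{1/2},\qquad
\sigma_I=\{\hatt\theta_I(1-\hatt\theta_I)N_I/n\}^{1/2}.
\]
Given the data, the $\zeta_I$ are independent with log-concave densities $g_I$.

\smallskip
{\it The posterior is nearly normal.} Write $\phi=\phi_1$. We show that there
are numbers $\mu_I$, determined by the data, such that
$e_I=\frac12\int|g_I-\phi(\cdot-\mu_I)|$ satisfies
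\begin{equation}\label{tv}
\E(1_{\cal A}e_I)\le C\{2^{-3(J-\ell)/4}+(2^\ell/n)^{1/2}\}.
\end{equation}
Condition on $N_I=N$, which is independent of $\theta_I$, with $N$ in the range
allowed by ${\cal A}$. Drop subscripts, and put
\[
\lambda=h\sqrt N,\qquad
\lambda'=\lambda\{\hatt\theta(1-\hatt\theta)\}^{-1/2},\qquad
y=(\hatt\theta-\tfrac12)/h,\qquad
\gamma=\lambda^{-2}+N^{-1/2}.
\]
Then $\gamma$ is bounded by the right side of (\ref{tv}). We have
$g(z)=g^0(z)\,\nu(y+z/\lambda')/W$, where $g^0$ is the standardised beta
posterior under a flat prior and $W$ is the normalising constant. Stirling's
formula gives $\int|g^0-\phi|\le CN^{-1/2}$, uniformly for
$\hatt\theta\in[1/3,2/3]$.

The function $\nu$ has a Lipschitz derivative on the line, and
$(\nu')^2\le\pi^2\nu$. Take $\mu=\nu'(y)/\{\lambda'\nu(y)\}$, or $\mu=0$ if
$\nu(y)=0$. Expanding both $\nu(y+z/\lambda')$ and $\phi(z-\mu)$ to first order
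gives
\[
\int|Wg-\nu(y)\phi(\cdot-\mu)|\le C\gamma .
\]
It follows that $|W-\nu(y)|\le C\gamma$ and then that $We\le C\gamma$. The
marginal probability of the observed value of $\hatt\theta$ is
$W/\{(N+1)h\}$. At most $4hN+1$ values have $|y|\le2$, and $hN\ge1$, so these
values contribute at most $C\gamma$ to the expectation. Finally
$P(|y|>2)\le1/(4\lambda^2)$ by Chebyshev's inequality. This proves (\ref{tv}).

\smallskip
{\it Reduction to a bridge.} Let $I=(x,x'']$ have midpoint $x'$, and put
$Y=\sqrt n(F-F_n)$. Then
\[
Y(x')=(1-\hatt\theta_I)Y(x)+\hatt\theta_IY(x'')+\sigma_I\zeta_I
+\sqrt n(\theta_I-\hatt\theta_I)\{F(I)-N_I/n\}.
\]
Under (\ref{counts}) the last term is at most $Cn^{-1/2}\log n$ in absolute
value. Let $\Gamma_I$ be the tent function supported on
$U_I=[F_n(x),F_n(x'')]$, with peak $\sigma_I$ at $F_n(x')$. Put
$t_i=F_n(i/K)$. Iterating the identity over the levels gives
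\[
Y(i/K)=\sum_I\zeta_I\Gamma_I(t_i)+O(n^{-1/2}\log^2n),
\]
uniformly in $i$. Under (\ref{counts}), coverage therefore implies
\begin{equation}\label{cover}
\max_i\Bigl|\sum_I\zeta_I\Gamma_I(t_i)-u_i\Bigr|\le c,
\qquad c=\max(\hatt c,c_\alpha/2)+Cn^{-1/2}\log^2n,
\end{equation}
where $u_i=\sqrt n(\hatt F-F_n)(i/K)$. Condition on the data, assumed to lie in
${\cal A}$, and on the band. By L\'evy's construction of the bridge,
$B(t_i)=\sum_IZ_I\Gamma_I(t_i)$, where the $Z_I$ are independent standard
normals and $Z_I$ is a function of $B^{U_I}$.

The function $\min\{g_I,\phi(\cdot-\mu_I)\}$ is log-concave with mass $1-e_I$.
It is thus a mixture of uniform laws on its level intervals. Generate $\zeta_I$
from this mixture with probability $1-e_I$, and from the remainder of $g_I$
otherwise. Condition on everything except the uniform positions within the
intervals. Anderson's (1955) theorem says that a symmetric log-concave law gives
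a symmetric convex set at least as much mass as any translate of that set. So
the probability of (\ref{cover}) does not decrease if we replace the $u_i$, the
remainder values and the midpoints of the intervals by zero.

After this replacement the $I$th coefficient is zero with probability $e_I$.
Otherwise its subdensity is the symmetric rearrangement of
$\min\{g_I,\phi(\cdot-\mu_I)\}$, which lies below $\phi$. It can therefore be
written as $(1-\chi_I)Z_I$, where $\chi_I$ is an indicator depending on $Z_I$
and on independent randomisation, with $P(\chi_I=1)=e_I$. The conditional
probability of (\ref{cover}) is at most that of
\begin{equation}\label{deleted}
\max_i\Bigl|B(t_i)-\sum_I\chi_IZ_I\Gamma_I(t_i)\Bigr|\le c .
\end{equation}

\smallskip
{\it The deleted terms gain little.} Set $\chi_I=e_I=1$ at level $J$. Among the
nested intervals $U_I$ containing $\tau$, take the first with $\chi_I=1$, and
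let $\ell$ be its level. Evaluate (\ref{deleted}) at an endpoint of the level
$J$ interval containing $\tau$. There $|B|\ge M-\osc(U_I)$. At most $J-\ell$
deleted tents are nonzero at that point, and each contributes at most
$\osc(U_I)$. So (\ref{deleted}) implies $M\le c+(J-\ell+1)\,\osc(U_I)$.

By Lemma 1(b), the conditional probability of (\ref{deleted}) is at most
\[
\Psi(c)+C\sum_{\ell=0}^J(J-\ell+1)^3\,2^{-3\ell/2}
\sum_{I\ {\rm of\ level}\ \ell}e_I^{3/4}.
\]
By (\ref{tv}) and Jensen's inequality, the expectation of the second term on
${\cal A}$ is at most
\[
C\sum_{\ell=0}^J(J-\ell+1)^3
\bigl\{2^{-J/2}2^{-(J-\ell)/16}+n^{-3/8}2^{-\ell/8}\bigr\}\le Ck^{-1/2},
\]
where we used $k\le n^{2/3}$. Altogether,
\[
1-\alpha\le\E\,\Psi(\max(\hatt c,c_\alpha/2))+Ck^{-1/2}.
\]
For $0\le x\le c_\alpha+\eps$ we have
$\Psi(\max(x,c_\alpha/2))\le\Psi(c_\alpha+\eps)-(c_\alpha+\eps-x)/C$. Since
$\Psi(c_\alpha+\eps)\le1-\alpha+C\eps$, the theorem follows. \done

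\subsection{Smooth and monotone densities.}

Take $\eps=\eps_n$, and let ${\cal F}_1,{\cal F}_2,\ldots$ be any classes of
continuous distributions. Suppose that ${\cal F}_i$ is covered by at most
$\exp(nr_{ni}^2)$ total variation balls of radius $r_{ni}$. List all the
centres, giving those from ${\cal F}_i$ the weight $nr_{ni}^2+2\log(i+1)$.
Theorem 1 yields one band, valid for all continuous $F$, such that for every $i$
\begin{equation}\label{entropy}
\sup_{F\in{\cal F}_i}\E_F\,\hatt c
\le c_\alpha+C\eps_n-\frac{\kappa}{\{1+2nr_{ni}^2+2\log(i+1)\}^{1/2}} .
\end{equation}
The radii $r_{ni}$ are the familiar entropy bounds on the rate of density
estimation. A rate $r$ for the density thus gives a gain of order
$1/(\sqrt n\,r)$ for the band, as long as this lies between a large multiple of
$\eps_n$ and one.

\medskip\noindent
{\it Corollary 2.} Let ${\cal F}$ be the class of densities on $[0,1]$ with
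H\"older norm of order $s>1/4$ at most $L>1$. Alternatively let ${\cal F}$ be the
class of nonincreasing densities on $[0,1]$ bounded by $L\ge2$, and put $s=1$.
For large $n$, the band of (\ref{entropy}) satisfies
\[
c_\alpha-\sup_{F\in{\cal F}}\E_F\,\hatt c\ \asymp\ n^{-1/(4s+2)},
\]
for each class in any prescribed countable collection of such classes. The
constants depend on $\alpha$, the class and its place in the collection. No band
with $\hatt c\le c_\alpha+O(\eps_n)$ and coverage $1-\alpha$ on ${\cal F}$
achieves a larger order.

\medskip\noindent
Proof. These classes have entropy $O(r^{-1/s})$ at radius $r$ (van der Vaart and
Wellner, 1996, Section 2.7). Hence (\ref{entropy}) gives the stated gain, which
dominates $\eps_n$ because $s>1/4$.

For the converse let $G$ be uniform, and let $F\in{\cal B}(G,k)$. Add to each
observation, modulo one, independent noise $\xi/k$, where $\xi$ has a fixed
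smooth density on $[-1,1]$. The new density $g$ is such that $g-1$ has H\"older
norm $O(k^s(k/n)^{1/2})$. The new cdf is within $2(kn)^{-1/2}$ of $F$. If $k$ is
a small multiple of $n^{1/(2s+1)}$, then $g$ belongs to the H\"older class. A
band for that class, with $\hatt c$ increased by $2k^{-1/2}$, thus gives a band
for ${\cal B}(G,k)$, and Theorem 2 applies.

For the monotone class take $s=1$ and arrange that $|g-1|$ and $|g'|$ are at
most $1/4$. Then transform the data by $F_0^{-1}$, where $F_0$ has density
$f_0(x)=3/2-x$. The resulting density $f_0\,g(F_0)$ is decreasing and bounded by
2, and the same argument applies. \done

\subsection{Gains of first order.}

With a fixed list and $\eps=\eps_n$, the band is asymptotically no wider than
(\ref{ks}) at any $F$. At each continuous member $G_m$ of the list,
\[
\limsup_{n\to\infty}\E\,\hatt c\le c_\alpha-\kappa(1+w_m)^{-1/2}.
\]

A whole parametric family can be treated by letting the list depend on the
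preliminary sample. Let $F_\theta$, $\theta\in\mathbb R^p$, be continuous cdfs
with $d(F_\theta,F_{\theta'})\le L|\theta-\theta'|$. Suppose that an estimator
$\widetilde\theta$, based on the first $\lfloor\eps n\rfloor$ observations, has
mean squared error at most $L/\lfloor\eps n\rfloor$ for all $\theta$. List the
distributions with parameters $\widetilde\theta+z/\sqrt n$, for
$z\in\mathbb Z^p$, with weights $\sum_{i=1}^p\{1+2\log(1+|z_i|)\}$. Taking $z$
nearest to $\sqrt n(\theta-\widetilde\theta)$ shows that
$\E\,k_n(F_\theta)=O(\log(1/\eps))$. Hence
\[
\sup_\theta\E_\theta\,\hatt c\le c_\alpha+C\eps-\kappa''\{\log(1/\eps)\}^{-1/2},
\]
with $\kappa''>0$ depending on $\alpha$, $p$ and $L$. For small fixed $\eps$ and
large $n$, the band is on average shorter than (\ref{ks}) by a constant factor
throughout the family. Elsewhere it keeps its coverage, and $\hatt c$ exceeds
$c_\alpha$ by at most $C\eps$.

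\section{Discussion}

Hjort and Walker treated the band as a constraint that a density estimator
ought to satisfy. The results above show that information also flows the other
way. A good density estimator improves the band, and one does not have to
believe in the estimator to obtain the improvement. The gain is not minute in
order of magnitude. For densities with two derivatives, (\ref{ks}) needs on the
order of $n^{9/10}$ further observations to match the new expected width.

There is no contradiction with the failure of adaptation for density bands. An
undetectable bump in $f$ can make a narrow density band fail with high
probability, wherever the bump lies. For a band on $F$, a small local error
matters only if it occurs where the empirical process is close to its maximum.
Lemma 1 shows how seldom that happens. We therefore need to control only an
average of the local errors, and such an average can be estimated without
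assumptions. This also explains the form of our rule. Hjort and Walker's maximum
smoothing bandwidth increases until the largest discrepancy from $F_n$ reaches
the Kolmogorov limit. We coarsen the cells until the average of the local
discrepancies, at the chosen level or a finer one, is visibly above its null
mean.

The results have limits. The constants have not been optimised, the proof gives
a very small $\kappa$, and the search through the list can take exponential
time, so the band is not offered as a finished practical method. It depends on
the order of the observations, and it may be wider than (\ref{ks}) by the
relative amount $C\eps$. We do not know whether this allowance can be removed
altogether. Theorem 2 shows that the dependence on $k$ is sharp in general, but
not that every individual model is exploited fully. Efficient algorithms, and
versions for variance-weighted or multivariate bands, remain open.

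\section*{References}

\begin{description}

\item {\sc Anderson, T.W.} (1955). The integral of a symmetric unimodal function
over a symmetric convex set and some probability inequalities. {\it Proceedings
of the American Mathematical Society} {\bf 6}, 170--176.

\item {\sc Asmussen, S., Glynn, P. \& Pitman, J.} (1995). Discretization error
in simulation of one-dimensional reflecting Brownian motion. {\it Annals of
Applied Probability} {\bf 5}, 875--896.

\item {\sc Barron, A.R. \& Cover, T.M.} (1991). Minimum complexity density
estimation. {\it IEEE Transactions on Information Theory} {\bf 37}, 1034--1054.

\item {\sc Bickel, P.J. \& Ritov, Y.} (2003). Nonparametric estimators which can
be ``plugged-in''. {\it Annals of Statistics} {\bf 31}, 1033--1053.

\item {\sc D\"umbgen, L., Kolesnyk, P. \& Wilke, R.A.} (2017). Bi-log-concave
distribution functions. {\it Journal of Statistical Planning and Inference}
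{\bf 184}, 1--17.

\item {\sc D\"umbgen, L. \& Wellner, J.A.} (2023). A new approach to tests and
confidence bands for distribution functions. {\it Annals of Statistics}
{\bf 51}, 260--289.

\item {\sc Dvoretzky, A., Kiefer, J. \& Wolfowitz, J.} (1956). Asymptotic
minimax character of the sample distribution function and of the classical
multinomial estimator. {\it Annals of Mathematical Statistics} {\bf 27},
642--669.

\item {\sc Genovese, C. \& Wasserman, L.} (2008). Adaptive confidence bands.
{\it Annals of Statistics} {\bf 36}, 875--905.

\item {\sc Gin\'e, E. \& Nickl, R.} (2009). An exponential inequality for the
distribution function of the kernel density estimator, with applications to
adaptive estimation. {\it Probability Theory and Related Fields} {\bf 143},
569--596.

\item {\sc Golubev, G.K. \& Levit, B.Y.} (1996). On the second order minimax
estimation of distribution functions. {\it Mathematical Methods of Statistics}
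{\bf 5}, 1--31.

\item {\sc Hjort, N.L. \& Walker, S.G.} (2001). A note on kernel density
estimators with optimal bandwidths. {\it Statistics and Probability Letters}
{\bf 54}, 153--159. Also arXiv:2604.14181.

\item {\sc Hoffmann, M. \& Nickl, R.} (2011). On adaptive inference and
confidence bands. {\it Annals of Statistics} {\bf 39}, 2383--2409.

\item {\sc Hwang, J.T. \& Casella, G.} (1982). Minimax confidence sets for the
mean of a multivariate normal distribution. {\it Annals of Statistics}
{\bf 10}, 868--881.

\item {\sc Kiefer, J. \& Wolfowitz, J.} (1976). Asymptotically minimax
estimation of concave and convex distribution functions. {\it Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 34}, 73--85.

\item {\sc Koml\'os, J., Major, P. \& Tusn\'ady, G.} (1975). An approximation of
partial sums of independent RV's, and the sample DF. I. {\it Zeitschrift f\"ur
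Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 32}, 111--131.

\item {\sc Lepski, O.V.} (1990). On a problem of adaptive estimation in Gaussian
white noise. {\it Theory of Probability and its Applications} {\bf 35},
454--466.

\item {\sc Low, M.G.} (1997). On nonparametric confidence intervals. {\it Annals
of Statistics} {\bf 25}, 2547--2554.

\item {\sc Massart, P.} (1990). The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. {\it Annals of Probability} {\bf 18},
1269--1283.

\item {\sc Millar, P.W.} (1979). Asymptotic minimax theorems for the sample
distribution function. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und
verwandte Gebiete} {\bf 48}, 233--252.

\item {\sc Reiss, R.-D.} (1981). Nonparametric estimation of smooth distribution
functions. {\it Scandinavian Journal of Statistics} {\bf 8}, 116--119.

\item {\sc Robins, J. \& van der Vaart, A.W.} (2006). Adaptive nonparametric
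confidence sets. {\it Annals of Statistics} {\bf 34}, 229--253.

\item {\sc Siegmund, D.} (1979). Corrected diffusion approximations in certain
random walk problems. {\it Advances in Applied Probability} {\bf 11}, 701--719.

\item {\sc van der Vaart, A.W. \& Wellner, J.A.} (1996). {\it Weak Convergence
and Empirical Processes}, Springer, New York.

\item {\sc Yang, Y. \& Barron, A.} (1999). Information-theoretic determination
of minimax rates of convergence. {\it Annals of Statistics} {\bf 27},
1564--1599.

\item {\sc Zieli\'nski, R.} (2007). Kernel estimators and the
Dvoretzky--Kiefer--Wolfowitz inequality. {\it Applicationes Mathematicae}
{\bf 34}, 401--404.

\end{description}

\end{document}
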